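# How Many Path-Following Steps Can Partial Positive Semidefinite Matrices Save?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse semidefinite program (SDP) of order $n$ can be solved by following the central path either with full primal matrices or, as proposed by Burer, with partial ones. We ask whether the second choice can reduce the number of steps as well as their cost. A step is a line segment of feasible primal-dual pairs on which the logarithmic proximity measure is at most $\beta$. For $\beta$ bounded away from zero, and with the full-matrix method allowed proximity $5\beta$, we show that the largest possible saving is a factor $\Theta(\min\{\sqrt{\beta n},n\})$. This is $\Theta(\sqrt n)$ for narrow neighborhoods and $\Theta(n)$ for wide ones. The saving cannot be recovered by reformulating the cone: for every semidefinite lift of the cone of completable tridiagonal matrices, and every width of its neighborhood, some SDP with one constraint is solved by one partial step but needs $\Omega(\min\{\sqrt{\beta n},n\})$ steps in the lift. These results concern best possible steps. For ordinary predictor steps from central points and fixed $\beta$, we exhibit a saving of $\Omega(n^{1/8})$.

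**Keywords:** Semidefinite programming, matrix completion, central path, straight-line complexity, extended formulations.

## 1 Introduction

When the data of a semidefinite program (SDP) are sparse, the objective and constraints involve only a few entries of the primal matrix. Fukuda et al. [9] proposed two ways to exploit this. Their conversion method replaces the matrix by overlapping blocks, while their completion method stores a partial matrix and recovers the other entries by maximizing the determinant. Burer [5] developed the second idea into a path-following algorithm whose iterates, directions, and neighborhood all belong to the space of partial matrices.

The purpose of these methods is to make an iteration cheaper. Burer's bound of $\mathcal O(n\log\varepsilon^{-1})$ iterations is larger by a factor $\sqrt n$ than the usual one, and his implementation also took more iterations than a full-matrix code. Methods for nonsymmetric cones [8, 13, 15] have since removed the theoretical loss; see [4, 16] for sparse implementations. The best bounds for the two spaces are therefore equal.

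A known source of better iteration bounds is a smaller barrier parameter. Coey et al. [6] compare natural and extended formulations in these terms and by experiment, and Nesterov [14] exploits a difference between the primal and dual parameters. This cannot distinguish partial from full matrices. Both barriers have parameter $n$, and one central path is the projection of the other.

A projection can straighten a curve, however. So we ask: *can partial matrices save steps, and if so, how many?* We count the line segments needed to traverse a neighborhood of the central path. This quantity underlies the lower bounds of Allamigeon et al. [1, 3] for linear programming, and it is called straight-line complexity in [2], where it is matched by an algorithm up to a polynomial factor. To our knowledge, it has not been used to compare the two spaces.

Let $\beta$ be the width of the neighborhood in the logarithmic proximity measure, and put
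$$g(n,\beta)\equiv\min\{\sqrt{\beta n},\,n\}.$$
For $\beta$ bounded away from zero, we show that every partial step can be replaced by $\mathcal O(g(n,\beta))$ full steps of width $5\beta$ (Theorem 4.3). This is sharp for tridiagonal problems with one constraint. In particular, a single step inside Burer's own neighborhood can do the work of $\Omega(\sqrt n)$ full steps.

The lower bound holds for every semidefinite representation of the partial cone that is chosen independently of the data, including conversion and with no restriction on block sizes (Theorem 5.7). The hard instance depends on the representation and on the width allowed to it. In sufficiently wide neighborhoods the saving also accumulates: for $d\le n/6$, a path of $2^d$ partial steps can replace $\Omega(2^dn)$ steps.

These statements concern the best steps available to a feasible primal-dual method, and we do not give a rule that always finds them. Part of the saving needs no new rule. In Section 6 we give problems on which the ordinary predictor step halves the gap from every central point in the partial space, while one such halving takes $\Omega(n^{1/8})$ full steps in any neighborhood of fixed width.

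Two observations drive the lower bounds. First, the inverse of a tridiagonal pencil can bend in a direction so spread out that its tridiagonal part hardly changes. Second, two straight partial paths can run together and then separate, with one dominating the other. We show that straight paths in a semidefinite cone cannot do this. The latter argument builds on the polarization idea of [2], and the recursion that repeats the saving is adapted from [1].

### 1.1 Basic notation and terminology

We write $\mathcal S^n$, $\mathcal S^n_+$, and $\mathcal S^n_{++}$ for the symmetric, positive semidefinite, and positive definite matrices of order $n\ge2$. The semidefinite order is $\preceq$, the trace inner product is $\bullet$, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the 2-norm of a matrix. We often use the fact that $A\preceq(A\bullet B^{-1})B$ when $A\succeq0$ and $B\succ0$.

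A pattern $F$ is a symmetric set of index pairs containing the diagonal. The matrices supported on $F$ form the space $\mathcal S^F$, and $\pi^F$ is the orthogonal projection onto it. As in [5],
$$\mathcal S^F_+\equiv\mathcal S^F\cap\mathcal S^n_+,\qquad \mathcal S^{F?}_+\equiv\pi^F(\mathcal S^n_+),\qquad \mathcal S^{F?}_{++}\equiv\pi^F(\mathcal S^n_{++}).$$
Finally, $\psi(v)\equiv v-1-\log v$. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

## 2 The Partial, Full, and Lifted Problems

Let $F$ be chordal, let $C,A_1,\dots,A_m\in\mathcal S^F$, and define $\mathcal A(X)_i\equiv A_i\bullet X$. The partial problems are
$$(P)\quad\min\{C\bullet X:\mathcal A(X)=b,\ X\in\mathcal S^{F?}_+\},$$
$$(D)\quad\max\{b^Ty:\mathcal A^*(y)+S=C,\ S\in\mathcal S^F_+\}.$$
The full problem $(\hat P)$ has a variable $Y\in\mathcal S^n_+$ in place of $X$, and it has the same dual. We assume:

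**A1.** The matrices $A_i$ are linearly independent.

**A2.** Both $(P)$ and $(D)$ have interior feasible points.

By A1, we may omit $y$. We call an interior feasible $(X,S)$ a *partial pair* and an interior feasible $(Y,S)$ a *full pair*. The *level* of a pair is its duality gap divided by $n$.

Differences of primal feasible points are orthogonal to differences of dual feasible points. Hence the level is affine along segments, and any two feasible pairs at the same level $\mu$ satisfy
$$X\bullet S'+X'\bullet S=2n\mu.\tag{1}$$
The full central path consists of the pairs $(\hat X_\mu,S_\mu)$ with $\hat X_\mu=\mu S_\mu^{-1}$. The partial central path has $X_\mu\equiv\pi^F(\hat X_\mu)$.

### 2.1 The maximum-determinant completion

We use the following known facts; see Grone et al. [11] and, for the determinant formula, [17].

**Theorem 2.1** *A matrix $X\in\mathcal S^F$ lies in $\mathcal S^{F?}_{++}$ if and only if its principal submatrices on the cliques of $F$ are positive definite. It then has a unique positive definite completion $\hat X(X)$ of maximum determinant, characterized by $\hat X(X)^{-1}\in\mathcal S^F$. If $F$ is tridiagonal, then*
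$$\det\hat X(X)=\prod_{j=1}^n\frac{\det X_{I_jI_j}}{\det X_{J_jJ_j}},$$
*where $I_j\equiv\{j,j+1\}\cap\{1,\dots,n\}$, $J_j\equiv I_j\setminus\{j\}$, and an empty determinant equals one.*

When $\pi^F(Y)\in\mathcal S^{F?}_{++}$, we write
$$\phi(Y)\equiv\log\det\hat X(\pi^F(Y)).$$
If $\phi(Y)$ is defined and $Y'\succeq Y$, then $\phi(Y')\ge\phi(Y)$, since $Y'-Y$ can be added to any completion. If $Y$ is block diagonal, then $\phi(Y)$ is at least the sum of the values of $\phi$ on the blocks, since they can be completed separately.

### 2.2 Neighborhoods and steps

For pairs at level $\mu$, the functional proximity measure of Nesterov [12] takes the forms
$$\hat\Psi(Y,S)\equiv n\log\mu-\log\det Y-\log\det S,\qquad\Psi(X,S)\equiv n\log\mu-\phi(X)-\log\det S.$$
For $\beta>0$, let $\hat{\mathcal P}(\beta)$ and $\mathcal P(\beta)$ be the sets of full and partial pairs on which these measures are at most $\beta$.

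Burer's neighborhood $\mathcal N(\gamma)$ is defined by $\|J-I\|_F\le\gamma$. Here $J\equiv V^{-1}L/\sqrt\mu$, and $V$ and $L$ are the lower Cholesky factors of $\hat X(X)^{-1}$ and $S$. Since $\|J\|_F^2=n$, we have
$$\Psi=-2\sum_j\log J_{jj}=\|J-I\|_F^2+2\sum_j\psi(J_{jj}).$$
Because $0\le\psi(v)\le(v-1)^2$ for $v\ge1/2$, it follows that
$$\mathcal P(\gamma^2)\subseteq\mathcal N(\gamma)\subseteq\mathcal P(3\gamma^2)\qquad(0<\gamma\le1/2).\tag{2}$$

A *step* is a line segment contained in the neighborhood under consideration. Given $\mu_+>\mu_->0$, a *path from $\mu_+$ to $\mu_-$* is a chain of steps that starts at level at least $\mu_+$ and ends at level at most $\mu_-$. We let $T(\beta)$ and $\hat T(\beta)$ be the least numbers of steps in such a path in $\mathcal P(\beta)$ and $\hat{\mathcal P}(\beta)$, respectively.

Theorem 2.1 shows that $\pi^F$ maps full steps to partial steps, so $T(\beta)\le\hat T(\beta)$. The corresponding fact for $\mathcal N(\gamma)$ follows from Proposition 3.1 and Theorem 3.3 of [5].

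### 2.3 Semidefinite lifts

Following Gouveia et al. [10], a *lift of order $N$* consists of a subspace $\mathcal M\subseteq\mathcal S^N$ that meets $\mathcal S^N_{++}$ and a linear map $\Pi:\mathcal S^N\to\mathcal S^F$ such that
$$\Pi(\mathcal M\cap\mathcal S^N_+)=\mathcal S^{F?}_+.$$
We say that $Z\succeq0$ *represents* $X$ if $Z\in\mathcal M$ and $\Pi(Z)=X$, and that $W\succeq0$ *represents* $S$ if $W-\Pi^*(S)\in\mathcal M^\perp$. In this case
$$Z\bullet W=X\bullet S.\tag{3}$$
Every $X\in\mathcal S^{F?}_+$ has a representative. So does every $S\in\mathcal S^F_+$, because the dual cone of $\mathcal M\cap\mathcal S^N_+$ is $\mathcal M^\perp+\mathcal S^N_+$.

Substituting $X=\Pi(Z)$ in $(P)$ gives an ordinary SDP. Its primal and dual feasible matrices are the representatives of feasible $X$ and $S$. For $\theta\in(0,1]$, its wide neighborhood $\mathcal W(\theta)$ consists of the positive definite feasible pairs with
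$$\lambda_{\min}[ZW]\ge\theta\,Z\bullet W/N.$$
We continue to call $Z\bullet W/n$ the level.

Conversion is the lift in which $Z$ is the direct sum of the clique submatrices of $X$. The full problem is the lift $\mathcal M=\mathcal S^n$, $\Pi=\pi^F$. For this lift, $\hat\Psi$ is the sum of $\psi$ over the eigenvalues of $YS/\mu$, and so
$$\hat{\mathcal P}(\beta)\subseteq\mathcal W(e^{-1-\beta}).\tag{4}$$
Conversely, $\hat\Psi\le n\log\theta^{-1}$ on $\mathcal W(\theta)$. Thus constant $\beta$ corresponds to the usual narrow neighborhoods, and $\beta$ of order $n$ to the usual wide ones.

## 3 Technical Results

This section collects the inequalities used in Sections 4 through 6.

### 3.1 The log-determinant divergence

For positive definite $Y$ and $G$, let $\mathcal D(Y,G)$ be the sum of $\psi$ over the eigenvalues of $G^{-1}Y$. This is twice the relative entropy of the centered Gaussian distributions with these covariances. The data-processing inequality [7] therefore gives
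$$\mathcal D(KYK^T,KGK^T)\le\mathcal D(Y,G)\tag{5}$$
for every $K$ of full row rank, with equality for square $K$.

**Lemma 3.1** *The following hold for positive definite arguments.*

*(a) $\mathcal D(Y+Y',G+G')\le\mathcal D(Y,G)+\mathcal D(Y',G')$.*

*(b) If $E$ is symmetric and $\|E\|\le1/2$, then $\mathcal D(Y,(I-E)^{-1})\le2\mathcal D(Y,I)+\frac43\|E\|_F^2$.*

*(c) A full pair at level $\mu$ satisfies $\hat\Psi(Y,S)=\mathcal D(Y,\mu S^{-1})=\mathcal D(Y,\hat X_\mu)+\mathcal D(S,S_\mu)$.*

**Proof.** For (a), apply (5) to direct sums with $K=[I\ \ I]$. Part (b) follows from the identity
$$\mathcal D(Y,(I-E)^{-1})+\mathcal D(Y,(I+E)^{-1})=2\mathcal D(Y,I)-\log\det(I-E^2)$$
and the bound $-\log(1-v)\le4v/3$ on $[0,1/4]$. For (c), expand the definitions and use (1). ∎

### 3.2 Two tridiagonal pencils

Fix an integer $a\ge2$ and let $s\equiv2a-1$. For $x\in\Re^s$, put $x_0=x_{2a}=0$. Define tridiagonal matrices $B_1$, $B_2$, and $\tilde B_2$ by
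$$x^TB_1x=\sum_{j\text{ odd}}(x_j-x_{j-1})^2,\qquad x^TB_2x=\sum_{j\text{ even}}(x_j-x_{j-1})^2,\qquad x^T\tilde B_2x=x^TB_2x-x_s^2,$$
where $1\le j\le2a$. We call $pB_1+qB_2$ the *closed* pencil and $pB_1+q\tilde B_2$ the *open* pencil. Also define
$$u\equiv(1,0,1,\dots,0,1)^T/\sqrt a,\qquad z\equiv(1,-1,1,\dots,-1,1)^T/\sqrt a.$$

**Lemma 3.2** *There is a nonsingular $Q=[Q_1\ Q_2\ u]$ with $z^TQ_1=z^TQ_2=0$ and*
$$Q^T(pB_1+qB_2)Q=\operatorname{Diag}(pI_{a-1},\,qI_{a-1},\,p+q).$$
*Hence, with $Y_i\equiv Q_iQ_i^T$ and $p,q>0$,*
$$(pB_1+qB_2)^{-1}=\frac{Y_1}p+\frac{Y_2}q+\frac{uu^T}{p+q}.\tag{6}$$
*The open pencil is congruent to $\operatorname{Diag}(pI_a,qI_{a-1})$. Its inverse has the form $\tilde Y_1/p+\tilde Y_2/q$ with $B_1\bullet\tilde Y_2=0$, and the last diagonal entry of this inverse is $a/p+(a-1)/q$.*

**Proof.** We have $B_1+B_2\succ0$, $B_1u=B_2u=z$, and $z^Tu=1$. The kernels of $B_1$ and $B_2$ each have dimension $a-1$, and both are orthogonal to $z$. Take for $Q_1$ a $B_1$-orthonormal basis of $\ker B_2$, and for $Q_2$ a $B_2$-orthonormal basis of $\ker B_1$.

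The open pencil is diagonal in the coordinates $x_j-x_{j-1}$, $1\le j\le s$, and $x_s$ is the sum of these coordinates. This gives the remaining claims. ∎

The last term of (6) is what bends the full central path. Deleting it makes the matrix singular. The next result shows that the completion nevertheless loses only about one unit of log-determinant.

**Proposition 3.3** *Let $p,q>0$, $G\equiv(pB_1+qB_2)^{-1}$, and $w\equiv u/\sqrt{p+q}$. For the tridiagonal pattern and every $\tau\ge-1$, the value $\phi(G+\tau ww^T)$ is defined and satisfies*
$$\phi(G+\tau ww^T)\ge\log\det G+\frac{a\tau}{a+\tau}.$$

**Proof.** For an index set $I$, let
$$h_I\equiv w_I^T(G_{II})^{-1}w_I=\min\{x^TG^{-1}x:x_I=w_I\}.$$
This is nondecreasing in $I$. If $I$ consists of at most two consecutive indices, then $w_I$ has at most one nonzero entry. The diagonal entries of $G^{-1}$ equal $p+q$, so extending $w_I$ by zeros gives $h_I\le1/a$.

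For such $I$ we thus have $1+\tau h_I>0$. The corresponding submatrix of $G+\tau ww^T$ is positive definite, with determinant $(1+\tau h_I)\det G_{II}$. Theorem 2.1 now gives
$$f(\tau)\equiv\phi(G+\tau ww^T)-\log\det G=\sum_j\log\frac{1+\tau h_{I_j}}{1+\tau h_{J_j}}.$$

For $\tau>-1$, the matrix $G+\tau ww^T$ is itself a positive definite completion, with determinant $(1+\tau)\det G$. Hence $f(\tau)\ge\log(1+\tau)$, with equality at zero, and so
$$\sum_j(h_{I_j}-h_{J_j})=f'(0)=1.$$
Finally, $\log v\ge1-1/v$, and $\tau/(1+\tau h)$ is nonincreasing in $h$. Therefore
$$f(\tau)\ge\sum_j\frac{\tau(h_{I_j}-h_{J_j})}{1+\tau h_{I_j}}\ge\frac{\tau}{1+\tau/a}.\qquad∎$$

## 4 Simulating a Partial Step with Full Matrices

In this section we bound the saving from above. Fix a step in $\mathcal P(\beta)$. If its level is constant, concavity of $\log\det$ shows that the segment joining the completions of its endpoints lies in $\hat{\mathcal P}(\beta)$. So assume that the step is parametrized by its level as $(X(\mu),S(\mu))$, $\mu_-\le\mu\le\mu_+$.

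The *chord* over $[\mu_1,\mu_2]$ is the segment joining the full pairs $(\hat X(X(\mu_i)),S(\mu_i))$, $i=1,2$. It projects onto the corresponding part of the step.

A single congruence diagonalizes all the matrices $S(\mu)$, giving positive affine diagonal entries $\ell_i(\mu)$. Define
$$r_i(\mu)\equiv\frac{\mu\,\ell_i'}{\ell_i(\mu)},\qquad\eta\equiv\tfrac12\min\{1,\sqrt\beta\}.$$
Each $r_i$ is monotone and satisfies $\mu r_i'=r_i(1-r_i)$.

**Lemma 4.1** *The chord over $[\mu_1,\mu_2]$ lies in $\hat{\mathcal P}(5\beta)$ if either*

*(a) $\mu_2-\mu_1\le\mu_1\sqrt{\beta/n}$, or*

*(b) $\min\{1,\log(\mu_2/\mu_1)\}\,\|r(\mu_2)-r(\mu_1)\|\le\eta$.*

**Proof.** Both log-determinants are concave along the chord, while $n\log\mu$ exceeds its linear interpolant by at most $n(\mu_2-\mu_1)^2/(8\mu_1^2)$. Under (a), this gives $\hat\Psi\le9\beta/8$.

Now assume (b). Let $Y(\mu)$ be the primal matrix on the chord, let $G(\mu)\equiv\mu S(\mu)^{-1}$, and let $\bar G(\mu)$ be the linear interpolant of $G$ at $\mu_1$ and $\mu_2$. By Lemma 3.1(a), (c) and scale invariance,
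$$\mathcal D(Y(\mu),\bar G(\mu))\le2\beta.$$

Let $\bar g_i$ be the linear interpolant of $\mu/\ell_i(\mu)$. The quadratic $\bar g_i\ell_i-\mu$ vanishes at $\mu_1$ and $\mu_2$, and its leading coefficient is $(r_i(\mu_2)-r_i(\mu_1))/(\mu_2-\mu_1)$. Thus the eigenvalues of $G^{-1}\bar G$ are
$$1-\omega\,(r_i(\mu_2)-r_i(\mu_1)),\qquad\omega\equiv\frac{(\mu-\mu_1)(\mu_2-\mu)}{\mu(\mu_2-\mu_1)}.$$
Here $0\le\omega\le1-\mu_1/\mu_2\le\min\{1,\log(\mu_2/\mu_1)\}$. After a congruence taking $\bar G$ to $I$, we therefore have $G=(I-E)^{-1}$ with $\|E\|_F\le\eta$. Lemma 3.1(b), (c) give
$$\hat\Psi(Y(\mu),S(\mu))\le4\beta+\tfrac43\eta^2\le5\beta.\qquad∎$$

It remains to show that $r$ cannot move far. This is where feasibility of the partial step is used.

**Lemma 4.2** *(a) If $t>1$ and $t\mu_-\le\mu\le\mu_+/t$, then*
$$-\frac1{t-1}<r_i(\mu)<1+\frac1{t-1}.$$
*(b) If $[n\mu_-,\mu_+/n]$ is nonempty, then the curve $r$ has length $\mathcal O(1+g(n,\beta))$ on this interval.*

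**Proof.** Part (a) follows from $0<\ell_i(\mu_\pm)/\ell_i(\mu)=1+r_i(\mu)(\mu_\pm/\mu-1)$.

For (b), let $\Delta S\equiv dS/d\mu$. By orthogonality, $c\equiv\Delta S\bullet X(\mu)$ is independent of $\mu$. We can write $c=H\bullet M$, where
$$H\equiv\mu S^{-1/2}\Delta S\,S^{-1/2},\qquad M\equiv S^{1/2}\hat X(X)S^{1/2}/\mu.$$
The eigenvalues of $H$ are the $r_i$, so $\|H\|\le2$ by (a). The eigenvalues $v_i$ of $M$ sum to $n$ and satisfy $-\sum_i\log v_i\le\beta$. Pinsker's inequality [7], applied to the uniform distribution and $v/n$, gives $\sum_i|v_i-1|\le\sqrt{2\beta n}$. Hence
$$\Big|\sum_ir_i(\mu)-c\Big|=|H\bullet(I-M)|\le2\sqrt{2\beta n}.\tag{7}$$

A strictly decreasing $r_i$ stays outside $[0,1]$, so by (a) it changes by at most $1/(n-1)$. The total decrease of all coordinates is therefore at most $2$. By (7), the sum of their variations is at most $4\sqrt{2\beta n}+4$. By (a), it is also at most $3n$. This sum bounds the length. ∎

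**Theorem 4.3** *For every problem satisfying A1 and A2 and every $\beta>0$, each step in $\mathcal P(\beta)$ is the projection of a chain of $\mathcal O(g(n,\beta)+\sqrt{n/\beta})$ steps in $\hat{\mathcal P}(5\beta)$. Consequently,*
$$\hat T(5\beta)\le\mathcal O\big(g(n,\beta)+\sqrt{n/\beta}\big)\,T(\beta).$$

**Proof.** We divide $[\mu_-,\mu_+]$ into three parts, some of which may be empty.

The levels with $\mu\le2\mu_-$ or $\mu\ge\mu_+/2$ are covered by at most $2\lceil\sqrt{n/\beta}\,\rceil$ chords satisfying Lemma 4.1(a).

On $[n\mu_-,\mu_+/n]$, cut the curve $r$ into arcs of length at most $\eta$. By Lemma 4.2(b), this gives $\mathcal O((1+g(n,\beta))/\eta)$ chords satisfying Lemma 4.1(b).

The rest consists of at most two intervals inside $[2\mu_-,\mu_+/2]$, each with ratio of endpoints at most $n$. There $|\mu r_i'|\le2$ by Lemma 4.2(a). Thus Lemma 4.1(b) applies whenever $2\sqrt n\log^2(\mu_2/\mu_1)\le\eta$. This requires $\mathcal O(1+n^{1/4}\log n/\sqrt\eta)=\mathcal O(\sqrt n/\eta)$ chords.

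The total is $\mathcal O(\sqrt{n/\beta})$ for $\beta\le1$ and $\mathcal O(g(n,\beta))$ for $\beta\ge1$. ∎

## 5 The Saving over Every Semidefinite Lift

From now on $F$ is tridiagonal. We construct a family of problems that all have short partial paths, and then show that no lift has short paths for all of them.

### 5.1 A family of problems

Choose integers $a\ge2$, $k\ge1$, and $d\ge0$ with $ks+3d\le n$, where $s=2a-1$. Also choose $R\ge1$ and a set $\sigma\subseteq\{1,\dots,k\}$. Put
$$\delta_i\equiv R^{k+1-2i},\qquad\lambda_j\equiv R^{k2^{d-j-1}},\qquad\mu_\pm\equiv R^{\pm k2^d}.$$
The dual variables are $t$ and $p_j,q_j$ for $1\le j\le d$, and we set $p_0\equiv t$ and $q_0\equiv1$. The dual problem maximizes $-nt/2$. Its matrix $S$ is block diagonal, with the following blocks:

1. For each $i\le k$, the closed block $p_dB_1+\delta_iq_dB_2$ if $i\notin\sigma$, or the open block $p_dB_1+\delta_iq_d\tilde B_2$ if $i\in\sigma$.
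2. For each $1\le j\le d$, the three scalars
$$p_{j-1}+q_{j-1}-\lambda_jp_j,\qquad p_{j-1}-q_j/\lambda_j,\qquad q_{j-1}-q_j/\lambda_j.$$
3. The scalar $t$, repeated $n-ks-3d$ times.

The main case is $d=0$, in which $m=1$. The blocks of the second kind serve only to repeat the saving.

To describe the central path, let $\bar p_0\equiv\mu$, $\bar q_0\equiv1$, and
$$\bar p_j\equiv\max\{\bar p_{j-1},\bar q_{j-1}\}/\lambda_j,\qquad\bar q_j\equiv\lambda_j\min\{\bar p_{j-1},\bar q_{j-1}\}.$$
Then
$$\log(\bar p_j/\bar q_j)=|\log(\bar p_{j-1}/\bar q_{j-1})|-k2^{d-j}\log R.$$
For $R>1$, induction on $j$ divides $[\mu_-,\mu_+]$ into $2^d$ intervals, which we call *stages*. On a stage, each $\bar p_j$ and $\bar q_j$ is constant or proportional to $\mu$. Moreover, $\bar p_d/\bar q_d$ is proportional to $\mu$ or $1/\mu$ and runs through $[R^{-k},R^k]$.

Let $\bar S(\mu)$ be the block diagonal matrix obtained by using $\bar p_d,\bar q_d$ in the blocks of the first kind, the scalars $\lambda_j\bar p_j,\bar p_{j-1},\bar q_{j-1}$ for the second kind, and $\mu$ for the third.

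**Lemma 5.1** *Each problem in the family satisfies A1 and A2, and for all $\mu>0$,*
$$\frac{\bar S(\mu)}{2^{d+1}n}\preceq S_\mu\preceq2^{d+1}\bar S(\mu).$$

**Proof.** By Lemma 3.2, dual feasibility forces $p_d,q_d\ge0$. Backward induction then shows that all variables are nonnegative. Setting all variables to zero is feasible, so the optimal value is zero.

For a feasible point with $t\le2\mu$, forward induction gives $p_j\le2^{j+1}\bar p_j$ and $q_j\le2^{j+1}\bar q_j$. Hence $S\preceq2^{d+1}\bar S(\mu)$. On the other hand, the point
$$t=\mu,\qquad p_j=2^{-j}\bar p_j,\qquad q_j=2^{-j}\bar q_j$$
has a matrix $S^0\succeq2^{-d}\bar S(\mu)\succ0$. So the dual is strictly feasible and has bounded level sets, which implies A1 and, by conic duality, A2.

The central point has $t\le2\mu$, which proves the upper bound. Also $C\bullet X_\mu\le n\mu$, so
$$\mu S_\mu^{-1}\bullet S^0=X_\mu\bullet S^0\le3n\mu/2.$$
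Thus $S^0\preceq2nS_\mu$, which proves the lower bound. ∎

### 5.2 Short paths in the partial space

**Proposition 5.2** *If $d=0$, then $\mathcal P(k/(a-1))$ contains a ray that passes through every positive level and whose endpoint is optimal.*

**Proof.** Let $c\equiv s/(s-1)$. For $t>0$, let $S(t)$ be the dual matrix, and define a block diagonal $Y(t)$ whose closed, open, and scalar blocks are, respectively,
$$c\,(Y_1+tY_2/\delta_i),\qquad\tilde Y_1+t\tilde Y_2/\delta_i,\qquad1.$$
By Lemma 3.2, $Y(t)\bullet S(t)=nt$, and $Y(t)\bullet dS/dt$ is a positive constant. The only primal constraint is $X\bullet dS/dt=n/2$. Hence a fixed positive multiple of $\pi^F(Y(t))$ is feasible for all $t$. This multiple does not affect $\Psi$, so
$$\Psi=n\log t-\phi(Y(t))-\log\det S(t).$$

We bound this block by block. The open and scalar blocks of $Y(t)$ equal those of $tS(t)^{-1}$ and contribute zero. By Proposition 3.3 with $\tau=-1$, each closed block has a positive definite completion and contributes at most
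$$\frac a{a-1}-s\log\frac s{s-1}\le\frac1{a-1}.$$
The pair is affine in $t$ and has zero gap at $t=0$. ∎

**Proposition 5.3** *For every $d$ and $R>1$, there is a path from $\mu_+$ to $\mu_-$ with $2^d$ steps in $\mathcal P(n\log(4^{d+2}n))$.*

**Proof.** Join the partial central points at the ends of each stage, and let $(X,S)$ be the point at level $\mu$ on this segment. Since $\bar S$ is affine on the stage, Lemma 5.1 gives $S\succeq\bar S(\mu)/(2^{d+1}n)$.

Let $\bar Y(\mu)$ be $\mu\bar S(\mu)^{-1}$ with the last term of (6) deleted in each closed block. It too is affine on the stage, and $\hat X_\mu\succeq2^{-d-1}\bar Y(\mu)$ at both ends. Hence $X$ has a completion that dominates $2^{-d-1}\bar Y(\mu)$. By Proposition 3.3,
$$\phi(X)\ge\log\det(\mu\bar S(\mu)^{-1})-n\log2^{d+1}-2k.$$
Therefore $\Psi(X,S)\le n\log(4^{d+1}n)+2k\le n\log(4^{d+2}n)$. ∎

### 5.3 Paths in a lift

Fix a lift of order $N$ and $\theta\in(0,1]$, and let $\kappa\equiv2^dnN/\theta$. For scalars or matrices, we write $A\lesssim B$ if $A\preceq\kappa^cB$ for an absolute constant $c$. We write $A\approx B$ if both directions hold. No such constant depends on $R$.

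A pair in $\mathcal W(\theta)$ at level $\mu$ has all eigenvalues of $ZW$ in $[\theta n\mu/N,n\mu]$, so
$$W\approx\mu Z^{-1}.\tag{8}$$

We now compare two problems, using primes for the second. The first lemma shows that their relative position does not depend on the lift.

**Lemma 5.4** *If $(Z,W)$ and $(Z',W')$ lie in the respective neighborhoods $\mathcal W(\theta)$ at the same level $\mu$, then*
$$Z\bullet(Z')^{-1}\approx S_\mu^{-1}\bullet S'_\mu.$$

**Proof.** Let these pairs represent $(X,S)$ and $(X',S')$. By (8), it suffices to prove $Z\bullet W'\approx X_\mu\bullet S_\mu'$.

Let $Y\succeq0$ be a completion of $X$. By (1), $Y\bullet S_\mu\le2n\mu$ and $\hat X'_\mu\bullet S'\le2n\mu$. Hence $Y\preceq2n\hat X_\mu$ and $S'\preceq2nS'_\mu$, and (3) gives
$$Z\bullet W'=Y\bullet S'\le4n^2X_\mu\bullet S_\mu'.$$

Conversely, let $\bar Z$ represent $X_\mu$ and let $\bar W'$ represent $S'_\mu$. By (1) and (3), both $\bar Z\bullet W$ and $Z'\bullet\bar W'$ are at most $2n\mu$. With (8), this yields $\bar Z\lesssim Z$ and $\bar W'\lesssim W'$. Thus $X_\mu\bullet S'_\mu=\bar Z\bullet\bar W'\lesssim Z\bullet W'$. ∎

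The second lemma says that two long steps which agree over half of their logarithmic range cannot then separate with one dominating the other.

**Lemma 5.5** *Let $\{\mu_1,\mu_2\}=\{\mu_0/R,\mu_0R\}$, in either order. Suppose that one step in $\mathcal W(\theta)$ for the first problem contains pairs $(Z_i,W_i)$ at the levels $\mu_i$, $i=0,1,2$, and likewise for the second problem. If*
$$Z_0\approx Z_0',\qquad Z_1\approx Z_1',\qquad Z_2\lesssim Z_2',$$
*then $R\lesssim1$ or $Z_2'\bullet Z_2^{-1}\lesssim1$. The implied exponents depend only on those in the hypotheses.*

**Proof.** Divide all matrices with index $i$ by $\sqrt{\mu_i}$, and put $\zeta\equiv\sqrt R/(R+1)$. Since a step is affine in the level, we then have
$$Z_0=\zeta(Z_1+Z_2),\qquad W_0=\zeta(W_1+W_2),\qquad W_i\approx Z_i^{-1},$$
and the same holds with primes. Apply one congruence to all the primal matrices, and the corresponding inverse congruence to the dual ones, so that $Z_1=I$. Then $Z_1'\approx I$, and for both problems
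$$Z_0\approx\zeta(I+Z_2),\qquad Z_0^{-1}\approx\zeta(I+Z_2^{-1}).$$

Each eigenvalue $v$ of $Z_2$ therefore satisfies $\zeta^2(1+v)(1+1/v)\approx1$, that is, $\max\{v,1/v\}\approx\zeta^{-2}$. Let $U$ be the spectral projector of $Z_2$ for the eigenvalues $v\ge1$. It follows that
$$Z_2\approx\zeta^{-2}U+\zeta^2(I-U),\qquad Z_0\approx\zeta^{-1}U+\zeta(I-U).\tag{9}$$
The same relations hold for $Z'_2$ and $Z_0'$ with a projector $U'$.

Take the inner product of $Z_0'\lesssim Z_0$ with $I-U$, and that of $Z_2\lesssim Z_2'$ with $I-U'$. This gives
$$U'\bullet(I-U)\lesssim\zeta^2,\qquad U\bullet(I-U')\lesssim\zeta^4.$$
The two left-hand sides are nonnegative and differ by the integer $\operatorname{rank}U'-\operatorname{rank}U$. If this integer is nonzero, then $1\lesssim\zeta^2\le1/R$. If it is zero, then $U'\bullet(I-U)\lesssim\zeta^4$, and (9) yields
$$Z_2'\bullet Z_2^{-1}\lesssim N+\zeta^{-4}\,U'\bullet(I-U)\lesssim1.\qquad∎$$

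**Proposition 5.6** *There is an absolute constant $c_0$ with the following property. If $R\ge\kappa^{c_0}$, then for some $\sigma$, every path in $\mathcal W(\theta)$ from $\mu_+$ to $\mu_-$ has at least $1+2^dk/2$ steps.*

**Proof.** Divide each stage into $k$ *windows*, where the $i$-th window is defined by
$$\delta_i/R\le\bar p_d/\bar q_d\le\delta_iR.$$
Each window has the form $[\mu_0/R,\mu_0R]$. Call it *straight for $\sigma$* if the levels of a single step in $\mathcal W(\theta)$ cover it.

Fix a window with index $i$. Let $i\notin\sigma$ and $\sigma'\equiv\sigma\cup\{i\}$, and suppose that the window is straight for both sets. The matrix $\bar S'$ is obtained from $\bar S$ by subtracting $\delta_i\bar q_d$ from the last diagonal entry of block $i$. Lemmas 3.2, 5.1, and 5.4 show that, throughout the window,
$$Z\bullet(Z')^{-1}\approx\bar S^{-1}\bullet\bar S'\le n,$$
$$Z'\bullet Z^{-1}\approx(\bar S')^{-1}\bullet\bar S=n+a-1+a\,\delta_i\bar q_d/\bar p_d.$$
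So $Z\lesssim Z'$ throughout. The ratio $\delta_i\bar q_d/\bar p_d$ equals $1$ at $\mu_0$ and $1/R$ at one end, and thus $Z\approx Z'$ at these two levels. At the other end, $R\lesssim Z'\bullet Z^{-1}$. Both alternatives of Lemma 5.5 then give $R\lesssim1$, which is false if $c_0$ is large enough.

Each of the $2^dk$ windows is therefore straight for at most half of the sets $\sigma$. Hence some $\sigma$ has at least $2^dk/2$ windows that are not straight. Any path for this $\sigma$ has an intermediate vertex whose level is in the interior of each such window. ∎

We can now state the main lower bound.

**Theorem 5.7** *Let $F$ be the tridiagonal pattern of order $n$. Fix any lift of $\mathcal S^{F?}_+$ and any $\theta\in(0,1]$.*

*(a) If $g(n,\beta)\ge5$, there are a problem with $m=1$ and levels $\mu_\pm$ such that $T(\beta)=1$, while every path in $\mathcal W(\theta)$ from $\mu_+$ to $\mu_-$ has at least $g(n,\beta)/10$ steps. The partial step extends to an optimal solution and stays in $\mathcal P(\beta)$ at all positive levels.*

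*(b) For each integer $d$ with $1\le d\le n/6$, there are a problem with $m=2d+1$ and levels $\mu_\pm$ such that $T(n\log(4^{d+2}n))\le2^d$, while every path in $\mathcal W(\theta)$ from $\mu_+$ to $\mu_-$ has at least $2^dn/24$ steps.*

**Proof.** For (a), take $d=0$, $k=\lfloor g(n,\beta)/5\rfloor$, and $a=1+\lceil k/\beta\rceil$. Then $k/(a-1)\le\beta$ and
$$ks\le3k+2k^2/\beta\le3n/5+2n/25\le n.$$
Apply Propositions 5.2 and 5.6, noting that $1+k/2\ge g(n,\beta)/10$.

For (b), take $a=2$ and $k=\lfloor n/6\rfloor\ge n/12$, and apply Propositions 5.3 and 5.6. ∎

In (a), one may take $R$ to be an integer, and each entry of the data then has $\mathcal O(n\log(nN/\theta))$ bits. In (b), the number of bits grows exponentially with $d$.

**Corollary 5.8** *Let $\beta\ge\beta_0>0$. The supremum of $\hat T(5\beta)/T(\beta)$, taken over all chordal patterns of order $n$, all problems satisfying A1 and A2, and all levels $\mu_\pm$, is*
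$$\Theta\big(\min\{\sqrt{\beta n},\,n\}\big),$$
*with constants depending only on $\beta_0$.*

**Proof.** The upper bound is Theorem 4.3. For the lower bound, apply Theorem 5.7(a) to the full problem and use (4). If $g(n,\beta)<5$, it suffices to choose $\mu_\pm$ so close that both counts equal one. ∎

By (2), the single step in Theorem 5.7(a) lies in Burer's neighborhood $\mathcal N(\gamma)$ when $\beta=\gamma^2$. It then replaces $\Omega(\gamma\sqrt n)$ steps.

## 6 The Saving for Predictor Steps

The *predictor step* from a central point is
$$(X_\mu,S_\mu)-\alpha\mu\,\frac{d}{d\mu}(X_\mu,S_\mu),\tag{10}$$
and it reaches the level $(1-\alpha)\mu$. Differentiating the equation $L=\sqrt\mu\,V$ of [5] shows that Burer's Newton direction at a central point is a positive multiple of this direction.

We use the problem of Section 5.1 with $d=0$, $R=1$, $\sigma=\emptyset$, and $n=ks$. Its matrix data have entries in $\{0,\pm1\}$. Every block of $S_\mu$ equals $tB_1+B_2$, and by (6), primal feasibility reads
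$$\mu\Big(\frac{a-1}t+\frac1{1+t}\Big)=\frac s2.\tag{11}$$

**Theorem 6.1** *For this problem, the following hold.*

*(a) For every $\mu>0$ and $0\le\alpha\le1/2$, the pair (10) lies in $\mathcal P(k/(a-1))$.*

*(b) For every $\beta'>0$, each path in $\hat{\mathcal P}(\beta')$ from level $1$ to level $1/2$ has at least $(k/\beta')^{1/4}/112$ steps.*

**Proof.** We first prove (a). Put $\rho\equiv t/(1+t)$. Differentiating (11) gives
$$r\equiv\frac{d\log t}{d\log\mu}=\frac{a-1+\rho}{a-1+\rho^2}\in[1,5/4].$$
The pair (10) is the projection of a point $(Y,S)$ on the tangent to the full central path.

In the basis of Lemma 3.2, the three diagonal values of $S_\mu$ have logarithmic derivatives $v=r$, $0$, and $r\rho$. The step multiplies them by $1-\alpha v$, and it multiplies the corresponding primal values by $1-\alpha(1-v)$. The resulting products, divided by $\bar\mu\equiv(1-\alpha)\mu$, are
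$$1+\frac{\alpha^2}{1-\alpha}\,v(1-v).$$
Since $r\rho(1-r\rho)=(a-1)r(r-1)\in[0,1/4]$, these three numbers have the form
$$\chi\equiv1-\frac\tau{a-1},\qquad1,\qquad1+\tau,\qquad\text{with }0\le\tau\le\tfrac18.$$
Let $\bar t\equiv(1-\alpha r)t>0$. A block of $S$ is $\bar tB_1+B_2$, and a block of $Y/\bar\mu$ is
$$\frac\chi{\bar t}\,Y_1+Y_2+\frac{1+\tau}{1+\bar t}\,uu^T.$$

This dominates the matrix $G+\tau ww^T$ of Proposition 3.3 with $p=\bar t/\chi$ and $q=1$. Moreover, $\det G\,\det(\bar tB_1+B_2)\ge\chi^a$. The contribution of each block to $\Psi$ is therefore at most
$$-a\log\chi-\frac{a\tau}{a+\tau}\le\frac{a\tau}{a-1-\tau}-\frac{a\tau}{a+\tau}=\frac{a\tau(1+2\tau)}{(a-1-\tau)(a+\tau)}\le\frac1{a-1}.$$

We now prove (b), assuming $\beta'\le k$ since the claim is otherwise trivial. Let $K$ be the $k\times n$ matrix whose $i$-th row is $z^T$ on block $i$ and zero elsewhere. By Lemma 3.2,
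$$K\hat X_\mu K^T=xI,\qquad x\equiv\frac\mu{1+t}.$$
Eliminating $t$ from (11) gives $\mu=x(s/2-x)/(s/2-ax)$. With $x^*\equiv s/(2a)\in[3/4,1)$, we have $0<x<x^*$ and
$$\mu=\frac xa+\frac{a-1}a\,x^*(\omega-1),\qquad\omega\equiv\frac{x^*}{x^*-x}>1.$$
It follows that $0<d\mu/dx\le\omega^2$ and $d^2\mu/dx^2\ge\omega^3$, and that $\omega<4$ when $\mu\le1$. Hence
$$\frac{d^2x}{d\mu^2}\le-\omega^{-3}\le-\frac1{64}\qquad(0<\mu\le1).\tag{12}$$

For $(Y,S)\in\hat{\mathcal P}(\beta')$, put $f\equiv\operatorname{tr}(KYK^T)/k$. Lemma 3.1(c), inequality (5), and convexity of $\psi$ give $\psi(f/x)\le\beta'/k\le1$. Since $\psi(v)\ge(v-1)^2/8$ whenever $\psi(v)\le1$, we obtain
$$|f-x|\le3\sqrt{\beta'/k}.$$

Suppose that one step covers a subinterval of $[1/2,1]$ of length $h>0$. Along it, $f$ is affine in $\mu$. Comparing the midpoint with the endpoints and using (12) gives $h^2/512\le6\sqrt{\beta'/k}$. Thus $h\le56(\beta'/k)^{1/4}$, which proves (b). ∎

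For fixed $\beta$ and $\beta'$, take $a=1+\lceil k/\beta\rceil$, so that $n=\Theta(k^2)$. One predictor step in $\mathcal P(\beta)$ then replaces $\Omega(n^{1/8})$ steps in $\hat{\mathcal P}(\beta')$, whatever their directions.

## 7 Concluding Remarks

For a feasible primal-dual method that takes the best available steps, working with partial matrices never adds steps. Up to a constant change of width, the largest possible saving is a factor $\Theta(\sqrt n)$ in neighborhoods of fixed width and $\Theta(n)$ in wide ones. Already for the tridiagonal pattern, no semidefinite lift avoids this loss on all problems. These comparisons do not cover infeasible methods, curved searches, or methods that keep only a dual iterate.

Several questions remain. Can an efficiently computable direction attain $T(\beta)$ up to a small factor? Can the factor $5$ in Theorem 4.3 be removed? Can the narrow-neighborhood saving of $\sqrt n$ be sustained over many steps, as the saving of $n$ is in Theorem 5.7(b)? Finally, our construction uses the pattern only through a collection of disjoint induced paths, and it would be interesting to determine the largest saving for each individual pattern.
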